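# The price of combining marginal sliced inverse regressions in Gaussian index models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $q$-dimensional response whose components are conditionally independent given $K$ linear combinations of a normal covariate. Each component is cut into finitely many fixed slices. We determine the smallest asymptotic risk with which the effective dimension reduction space can be estimated from the marginal slice means, and compare it with the normalized risk $V$ of complete slicing. For fixed $q\ge2$ and large $V$, its worst-case order is:

- $V^{2-1/q}(\log V)^{1-1/q}$ for one index and monotone likelihood ratios, the number of slices being unrestricted;
- $V$ for one index and log-concave likelihoods;
- $V^2$ for a fixed $K\ge2$, log-concave likelihoods and slice probabilities at least $2^{-K}$.

Marginal slice moments of any fixed higher order do not improve these exponents. With $H$ equiprobable slices per component, there is a monotone single index model in which every combination of marginal slice means loses a factor of at least $H^{q-1}/(4q)$.

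**Keywords:** dimension reduction, multivariate response, sliced inverse regression, lower bound, monotone likelihood ratio, log-concavity.

## 1 Introduction

The regression of a $q$-dimensional response $\mathbf y$ on a $p$-dimensional covariate $\mathbf x$ becomes tractable when only a few linear combinations of $\mathbf x$ matter. Coudret, Girard and Saracco (2013), CGS hereafter, study the model

$$y^{(j)}=f_j(\mathbf B'\mathbf x,\varepsilon^{(j)}),\qquad j=1,\dots,q, \tag{1}$$

where $\mathbf B$ is a $p\times K$ matrix, $K<p$, and the links $f_j$ are unknown. The target is the effective dimension reduction (EDR) space $\mathrm{Span}(\mathbf B)$. Their estimator MSIR applies sliced inverse regression (SIR) to each component and averages the resulting projectors. A weighted average gives wMSIR.

CGS motivate this approach in their Remark 1, according to which the marginal regressions suffice in model (1). In their conclusion they propose to apply the same two steps to other variants of SIR. The natural benchmark is complete slicing, which applies SIR to the whole cross-classification of the components. Both approaches converge at rate $\sqrt n$. The question is therefore how many more observations the marginal approach can require, and whether a better combination step would close the gap.

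*Remark 1.* When the errors are independent, Fisher information adds up over the components. One might then expect the sum of the marginal SIR matrices to dominate the joint one. We prove this for one index and log-concave likelihoods. In the other two settings of the abstract it fails by a power, which we identify.

We have two aims, both for a normal covariate and independent errors. The first is a lower bound, attained for slice means, that covers every measurable way of combining marginal slice moments. The second, which is the main contribution, is the exact order of the largest gap between this bound and the risk of complete slicing.

Section 2 reviews earlier work. The lower bound is stated in Section 3.3, the inequalities between joint and marginal SIR matrices in Sections 3.4 and 3.5, and the worst-case orders in Section 3.6. Section 4 describes the extremal models and Section 5 concludes. Proofs are collected in the Appendix.

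## 2 Brief review of related results

### 2.1 Univariate SIR

SIR is due to Li (1991), and its asymptotic covariance is described by Saracco (1997) and Chen and Li (1998). Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023) show that the smallest non-null SIR eigenvalue governs the minimax risk. This is why we compare such eigenvalues. The optimal use of a given set of inverse moments is the theme of Cook and Ni (2005), and Theorem 1 is in that spirit.

### 2.2 Multivariate SIR

**Marginal approaches.** These include MSIR and pooled marginal slicing (Aragon, 1997; Saracco, 2005). Tian, Wu and Feng (2025) use Stein's identity to estimate a space shared by several responses. Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for aggregating taskwise estimates. Their tasks have independent samples, so there is no joint response to slice.

**Joint approaches.** The marginal central mean subspaces generate the joint one (Cook and Setodji, 2003). Central subspaces do not have this property when the dependence between components varies with $\mathbf x$ (Zhu, Zhu and Wen, 2010). Projective resampling (Li, Wen and Zhu, 2008) avoids the difficulty. These results say which directions are identified. We know of no earlier sharp quantitative comparison of joint and marginal SIR.

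**Tools.** Theorem 3 uses the variance representation associated with Helffer and Sjöstrand (1994). The variance deficit of a strongly log-concave measure, which appears in its proof, is studied by Courtade and Fathi (2020) and is closely related to the convex influence of De, Nadimpalli and Servedio (2021).

## 3 Limits of the marginal approach

### 3.1 Population version

The following assumptions are in force throughout.

- (A1) The $n$ observations are independent draws from (1), with $\mathbf x\sim\mathcal N_p(0,\mathbf I_p)$ and $\mathbf B'\mathbf B=\mathbf I_K$.
- (A2) The variables $\mathbf x,\varepsilon^{(1)},\dots,\varepsilon^{(q)}$ are independent.
- (A3) Each component is cut into finitely many fixed slices of positive probability.

From now on $y^{(j)}$ denotes the slice label. Write $z=\mathbf B'\mathbf x$, $p_j(h|z)=\mathbb P(y^{(j)}=h|z)$ and $\pi_j(h)=\mathbb P(y^{(j)}=h)$. Every family of likelihoods $p_j$ arises from (1) with uniform errors. The standard normal density is $\varphi$. The letters $c,C$ denote positive universal constants, and subscripts indicate dependence on parameters.

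The joint and marginal SIR matrices, in the coordinates of $z$, are

$$\Gamma:=\mathbb V(\mathbb E(z|\mathbf y)),\qquad \Gamma^{(j)}:=\mathbb V(\mathbb E(z|y^{(j)})).$$

Let $\Gamma_A$ be the covariance matrix of the $L^2$ projection of $z$ on the additive functions $\sum_jT_j(y^{(j)})$. Then $\Gamma^{(j)}\preceq\Gamma_A\preceq\Gamma\prec\mathbf I_K$.

### 3.2 Sample version

A *marginal estimator of order $d\ge1$* is any measurable function of

- the labels $\mathbf y_1,\dots,\mathbf y_n$,
- the empirical covariance matrix $\widehat\Sigma$ of $\mathbf x$,
- the empirical moments of $\mathbf x$ of order at most $d$ in each slice of each component.

MSIR, wMSIR and pooled marginal slicing have order 1. This remains true if these statistics are used to choose weights, to regularize or to withdraw components. The versions based on SAVE or $\mathrm{SIR}_\alpha$ have order 2.

Another estimator of order 1 is *additive SIR*. Regress $\mathbf x$ by least squares on the slice indicators of all components, without interactions. Let $\widehat\Gamma_A$ be the covariance matrix of the fitted values, and take the $K$ leading eigenvectors of $\widehat\Sigma^{-1}\widehat\Gamma_A$. This is a form of the parametric inverse regression of Bura and Cook (2001). Including all interactions gives complete slicing. Both estimators are affine equivariant, so they do not use the standardization in (A1).

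If $\widehat P$ is the orthogonal projector on the estimated $K$-dimensional space, we define the asymptotic risk

$$\mathcal R:=\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{\mathbf B}\ \mathbb E\min\Big\{b,\ \frac n2\|\widehat P-\mathbf B\mathbf B'\|_F^2\Big\},$$

the links being fixed. The untruncated loss is $nK$ times one minus the squared trace correlation used by CGS.

### 3.3 An asymptotic lower bound

Let $\mathcal F_d$ be the span of the coordinates of $z$ and of the functions $P(z)T(y^{(j)})$, where $1\le j\le q$ and $P$ is a polynomial of degree at most $d-1$. Define a symmetric $K\times K$ matrix $J_d$ by

$$v'J_dv:=\sup_{f\in\mathcal F_d}\frac{\big(\mathbb E[(v'z)f-v'\nabla_zf]\big)^2}{\mathbb Ef^2}. \tag{2}$$

Set $V_d:=\mathrm{Trace}(J_d^{-1})$ and $V:=\mathrm{Trace}(\Gamma^{-1}-\mathbf I_K)$, with value $\infty$ in the singular cases. Note that $V_1\ge V_2\ge\cdots$.

**Theorem 1.** *Assume (A1)–(A3).*

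*(i) Every marginal estimator of order $d$ has $\mathcal R\ge(p-K)V_d$, even if it knows the links.*

*(ii) We have $J_1=\Gamma_A(\mathbf I_K-\Gamma_A)^{-1}$, hence $V_1=\mathrm{Trace}(\Gamma_A^{-1}-\mathbf I_K)$. Additive SIR has $\mathcal R=(p-K)V_1$ if $V_1<\infty$. Complete slicing has $\mathcal R=(p-K)V$ if $V<\infty$.*

See Appendix A.1. Thus $V_1$ is the exact limit for improvements of MSIR based on the same moments, and $V_1/V$ is the factor by which they must increase the sample size.

### 3.4 Monotone likelihood ratios

For $K=1$, consider the following condition.

(MLR) The slices of each component can be ordered so that $p_j(h'|z')p_j(h|z)\ge p_j(h|z')p_j(h'|z)$ whenever $h<h'$ and $z<z'$.

It holds for binary responses with a monotone success probability, and for monotone links with additive log-concave errors. For small $\lambda>0$, put

$$\ell:=\log(1/\lambda),\qquad \Psi_q(\lambda):=\frac{q\lambda^2}{\ell}\Big[\Big(\frac\ell\lambda\Big)^{1/q}-1\Big].$$

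**Theorem 2.** *There is a universal $\lambda_0>0$ with the following property for all $q\ge2$ and $0<\lambda\le\lambda_0$. Among single index models satisfying (A1)–(A3), (MLR) and $\Gamma\ge\lambda$,*

$$c\,\Psi_q(\lambda)\le\inf\sum_{j=1}^q\Gamma^{(j)}\le C\,\Psi_q(\lambda).$$

The two inequalities are proved in Appendices A.3 and A.5. Since $\Psi_q(\lambda)\ge\lambda^2$, every single index model satisfying (A1)–(A3) and (MLR) obeys

$$\Gamma\le C\Big(\sum_j\Gamma^{(j)}\Big)^{1/2},$$

whatever the numbers of components and slices. The square root is attained, up to a constant, once $q\ge\ell$.

### 3.5 Log-concave likelihoods

The second condition makes sense for any $K$.

(LCL) Every function $z\mapsto p_j(h|z)$ is log-concave.

It covers linear models with log-concave errors, and binary, ordinal and multinomial logit and probit models.

**Theorem 3.** *Assume (A1)–(A3) and (LCL).*

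*(i) If $K=1$, then $\Gamma\le\sum_j\Gamma^{(j)}$.*

*(ii) For any $K$, if every slice has probability at least $1/H$, then every unit vector $v$ satisfies*

$$v'\Gamma v\le CKH\sum_{j=1}^q\big(v'\Gamma^{(j)}v\big)^{1/2}. \tag{3}$$

See Appendix A.4. Remark 2 shows that, for $K=2$, the square root and the dependence on $q$ and $H$ in (3) are all optimal.

### 3.6 The worst-case price

Given a class of models satisfying (A1)–(A3), let $W_d(s)$ be the supremum of $V_d$ over its members with $V\le s$.

**Corollary 1.** *Fix $q\ge2$ and $d\ge1$, and let $s\to\infty$. The implied constants may depend on $q,d,K,H$.*

*(i) For $K=1$ and (MLR), with any finite numbers of slices,*

$$W_1(s)\asymp s^{2-1/q}(\log s)^{1-1/q},\qquad W_1(s)(\log s)^{1-d}\lesssim W_d(s)\le W_1(s).$$

*(ii) For $K=1$ and (LCL), with any finite numbers of slices, $W_d(s)\asymp s$.*

*(iii) For $K\ge2$, (LCL) and slice probabilities at least $1/H$, where $H\ge2^K$ is fixed, $W_d(s)\asymp s^2$.*

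This is proved in Appendix A.6. By Theorem 1, additive SIR achieves each upper bound, and no marginal estimator of order $d$ escapes the lower bounds.

## 4 Extremal models

The responses below are categorical, so no finer slicing is available. In models (4) and (5), every $\Gamma^{(j)}$ has full rank, so MSIR does converge at rate $\sqrt n$.

### 4.1 Single index model

Take $q\ge2$ and a real $H>1$ such that $\alpha:=H^{-q}\le1/4$. Define $t$ by $\mathbb P(z>t)=\alpha$. The components are conditionally independent and binary, with

$$\mathbb P(y^{(j)}=1|z)=\delta+(1-\delta)\,\mathbb I[z>t],\qquad \delta:=\frac{1/H-\alpha}{1-\alpha}. \tag{4}$$

One may think of $q$ screening tests for the rare event $z>t$. A single positive result is weak evidence, but $q$ positive results are strong evidence.

Here $\mathbb P(y^{(j)}=1)=1/H$. If $H$ is an integer, we split the value 0 at random into $H-1$ equally likely labels. This gives $H$ equiprobable slices and changes neither $\Gamma$ nor $\Gamma^{(j)}$. Condition (MLR) holds in both versions.

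**Proposition 1.** *In model (4),*

$$\Gamma^{(j)}=\frac{(H-1)\varphi(t)^2}{(1-\alpha)^2},\qquad \Gamma\ge\frac{\varphi(t)^2}{2\alpha},\qquad \frac{V_1}{V}\ge\frac{H^{q-1}}{4q}.$$

*If $H\ge2$, then $V_d\ge c_d\big/\big(qH\varphi(t)^2(1+t)^{2d-2}\big)$ for every $d\ge1$.*

With four components and ten slices, every marginal estimator of order 1 thus has at least 250 times the asymptotic risk of complete slicing.

### 4.2 Multiple indices models

Let $K\ge2$, $q\ge2$, $0<\theta\le\pi/4$ and $a_\pm:=z_1\cos\theta\pm z_2\sin\theta$. With independent uniform signs $\varepsilon^{(j)}$, set

$$y^{(j)}=\big(\varepsilon^{(j)},\ \mathrm{sign}\,a_{\varepsilon^{(j)}},\ \mathrm{sign}\,z_3,\dots,\mathrm{sign}\,z_K\big). \tag{5}$$

There are $2^K$ equiprobable slices. Each likelihood is half the indicator of a convex set, so (LCL) holds.

**Proposition 2.** *In model (5), $V\le C_K/\theta$ and $V_d\ge c_{d,K}/(q\theta^2)$ for every $d\ge1$.*

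Both propositions are proved in Appendix A.5.

*Remark 2.* To see that (3) is sharp, take $K=2$, $q=2q'$, $H\ge7$, $N=q'\lfloor H/7\rfloor$ and $\theta\le1/(2N)$. Let the $l$th pair of components record the slices of $a_+$ and of $a_-$, for the cut points $i/N$ with $1\le i\le N$ and $i\equiv l \pmod{q'}$. All slices have probability at least $1/H$, and $\Gamma^{(j)}_{22}\le\theta^2$.

Let $T=\mathrm{sign}\,z_2$ if some cut point separates $a_+$ from $a_-$, and $T=0$ otherwise. This is a function of $\mathbf y$. We have $\mathbb P(T\ne0|z_2)\le CN\theta|z_2|$, with a matching lower bound when $|z_2|\le1$. Hence $\Gamma_{22}\ge(\mathbb Ez_2T)^2/\mathbb ET^2\ge cqH\theta$.

*Remark 3.* With two indices, monotonicity gives no bound on $V_1$. Let $y^{(1)}=\mathbb I[z_1+z_2>0]$ and let $y^{(2)}$ be binary with success probability $(e^{-1/2}\mathbb I[z_1>0]+\mathbb I[z_2>1])/2$. Both vectors $\mathbb E(zy^{(j)})$ are proportional to $(1,1)'$, so $V_1=\infty$. Gaussian integration by parts gives

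$$\mathbb E[(z_1-z_2)y^{(1)}y^{(2)}]=\tfrac12\varphi(1)\big(\tfrac12-\mathbb P(z_1>-1)\big)\ne0,$$

so $V<\infty$.

## 5 Concluding remarks

Among procedures built on marginal slice means, MSIR can be improved as far as additive SIR and no further. For one index and log-concave likelihoods little is then lost, since Theorem 3 gives $V_1+1\le q(V+1)$. In the other two settings the loss can be polynomial in $V$, and moving to SAVE or $\mathrm{SIR}_\alpha$ does not change the exponent.

Our comparisons let $n$ grow with the model fixed. In model (4) the informative cell has probability of order $H^{-q}$, so the advantage of complete slicing appears only when $n$ is large compared with $H^q$. The lower bounds do not cover methods that return to the individual covariates, such as maximum likelihood. We have not treated dependent errors or non-normal covariates, and we do not know whether the factor $K$ in (3) is needed.

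## A Proofs

### A.1 Proof of Theorem 1

**Limit experiment.** Start from $\mathbf B_0=(\mathbf I_K,0)'$ and write $\mathbf x=(z,w)$, so that $w$ is independent of $(z,\mathbf y)$. Expectations refer to this model. For a $(p-K)\times K$ matrix $D$, let

$$R_n=\exp\left(n^{-1/2}\begin{pmatrix}0&-D'\\ D&0\end{pmatrix}\right).$$

Under $\mathbf B=R_n\mathbf B_0$, the data are distributed as $(R_n\mathbf x_i,\mathbf y_i)$.

Let $\mathcal S$ be the span of the polynomials in $\mathbf x$ of degree at most 2 and of the functions $P(\mathbf x)T(y^{(j)})$ with $\deg P\le d$. We regard them as functions on $\mathbb R^p\times\mathrm{supp}(\mathbf y)$. Let the vector $g$ list a basis of the subspace of functions vanishing at $\mathbf x=0$. This subspace is rotation invariant, so $g(R\mathbf x,\mathbf y)=L(R)g(\mathbf x,\mathbf y)$ for a smooth matrix function $L$. The matrix $\Omega:=\mathbb E\mathbb V(g|\mathbf y)$ is invertible, because $\mathbf x$ has a density given $\mathbf y$. A marginal estimator is a function of $Y=(\mathbf y_1,\dots,\mathbf y_n)$ and

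$$\Delta_n:=n^{-1/2}\sum_i\big[g(\mathbf x_i,\mathbf y_i)-\mathbb E(g|\mathbf y=\mathbf y_i)\big].$$

We use Prokhorov's theorem: normalized sums of i.i.d. vectors with an invertible covariance matrix converge to the normal law in total variation if some partial sum has a density (see Bally and Caramellino, 2016). Apply it, in each cell of $\mathbf y$, to the vector of nonconstant monomials in $\mathbf x$ of degree at most $\max(d,2)$. No nontrivial combination of these monomials has zero gradient. The sum of enough copies is therefore a polynomial map whose differential is onto at some point, hence almost everywhere, and this sum has a density.

It follows that, given $Y$, $\Delta_n$ converges in total variation to $\mathcal N(0,\Omega)$, almost surely. Under $R_n\mathbf B_0$, the statistic is distributed as

$$L(R_n)\Delta_n+\sqrt n\,(L(R_n)-\mathbf I)\,\frac1n\sum_i\mathbb E(g|\mathbf y=\mathbf y_i).$$

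Its conditional law therefore converges in total variation to $\mathcal N(\dot g(D),\Omega)$, where

$$\dot f(D):=\mathbb E\big[(Dz)'\nabla_wf-(D'w)'\nabla_zf\big].$$

The law of $Y$ does not depend on $D$.

**Information.** We have

$$\dot g(D)'\Omega^{-1}\dot g(D)=\sup_{f\in\mathcal S}\frac{\dot f(D)^2}{\mathbb E\mathbb V(f|\mathbf y)}.$$

Expand $f$ in Hermite polynomials of $w$. The terms are uncorrelated given $\mathbf y$, and only the linear part $\sum_lw_lf_l(z,\mathbf y)$ contributes to $\dot f$. This part belongs to $\mathcal S$, and the $f_l$ range freely over $\mathcal F_d$. If $D_l'$ is the $l$th row of $D$, then $\dot f(D)=\sum_lD_l'\,\mathbb E[zf_l-\nabla_zf_l]$. The supremum is thus $\sum_lD_l'J_dD_l$.

**Lower bound.** Let $\widehat D$ be $\sqrt n$ times the lower left block of $\widehat P$. The same block of $\sqrt n\,\mathbf B\mathbf B'$ tends to $D$. The truncated loss is therefore at least $\min(b,\|\widehat D-D\|_F^2)-o(1)$.

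Give $D$ independent $\mathcal N(0,\tau)$ entries. By dominated convergence, the lower limit of the Bayes risk is at least the Bayes risk in the normal limit experiment. By Anderson's lemma, the latter equals $\mathbb E\min(b,\|G\|_F^2)$, where $G$ has $p-K$ independent $\mathcal N(0,(J_d+\tau^{-1}\mathbf I_K)^{-1})$ rows. Letting $\tau$ and then $b$ tend to infinity proves (i).

**Attainment.** Let the vector $T$ list an orthonormal basis of the centered additive functions, and put $A=\mathbb E(zT')$, so that $\Gamma_A=AA'$. For $f=a_0+a'T+a_1'z$, the numerator in (2) is $(v'Aa)^2$. The minimum of the denominator over $(a_0,a_1)$ is $a'(\mathbf I-A'A)a$. Hence

$$J_1=A(\mathbf I-A'A)^{-1}A'=\Gamma_A(\mathbf I_K-\Gamma_A)^{-1}.$$

Suppose $\Gamma_A$ is invertible. By equivariance we may take $\mathbf B=\mathbf B_0$. The matrices $\widehat\Gamma_A$ and $\widehat\Sigma$ converge at rate $\sqrt n$ to $\mathrm{diag}(\Gamma_A,0)$ and $\mathbf I_p$. With probability tending to one, the estimated space has a basis $\widehat{\mathbf B}=(\mathbf I_K,n^{-1/2}\widetilde D')'$ with $\widetilde D=O_P(1)$. Moreover $\widehat\Gamma_A\widehat{\mathbf B}=\widehat\Sigma\widehat{\mathbf B}(\Gamma_A+o_P(1))$. The last $p-K$ rows give

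$$\widetilde D=n^{-1/2}\sum_iw_i\big(\Gamma_A^{-1}AT(\mathbf y_i)-z_i\big)'+o_P(1).$$

The vector in parentheses has covariance $\Gamma_A^{-1}-\mathbf I_K$, and the loss is $\|\widetilde D\|_F^2+o_P(1)$. This gives the risk of additive SIR. For complete slicing, let $T$ list a basis of all centered functions of $\mathbf y$. $\square$

### A.2 Reduction to smooth likelihoods

For $0<\rho<1$, replace $p_j(h|z)$ by its average at $\rho z+\sqrt{1-\rho^2}\,G$, with $G$ standard normal. The new likelihoods are smooth and positive. The slice probabilities are unchanged, and $\Gamma^{(j)}$ is multiplied by $\rho^2$.

Condition (MLR) is preserved, because a composition of totally positive kernels of order 2 is of the same type (Karlin, 1968). Condition (LCL) is preserved by Prékopa's theorem, and then $0\preceq-\nabla^2\log p_j(h|\cdot)\preceq(1-\rho^2)^{-1}\mathbf I_K$.

As $\rho\to1$, the likelihoods and their products converge in $L^2$. The quantity $v'\Gamma v$ is a sum of nonnegative terms over the cells, and the terms of cells with positive limiting probability converge. So its lower limit is at least its original value. It therefore suffices to prove Theorem 3, and the lower bound in Theorem 2, for smoothed likelihoods. For Theorem 2 this also uses the continuity of $\Psi_q$.

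### A.3 Proof of the lower bound in Theorem 2

Put $\Lambda=\sum_j\Gamma^{(j)}$. Since $\Psi_q\le\Psi_2\le2\lambda^{3/2}$, we may assume $\Lambda\le\lambda^{3/2}$. We take $\lambda_0$ as small as needed.

Under (MLR), each $y^{(j)}$ increases stochastically with $z$. The law of $z$ given one or all of the labels increases in likelihood ratio order with each label. In particular $m_j(h):=\mathbb E(z|y^{(j)}=h)$ and $M(\mathbf y):=\mathbb E(z|\mathbf y)$ are nondecreasing.

Let $\eta=0.03$, $A_j=\{h:|m_j(h)|\le\eta\}$ and $\mathcal A=\bigcap_j\{y^{(j)}\in A_j\}$. Then $\sum_j\mathbb P(y^{(j)}\notin A_j)\le\Lambda/\eta^2$. Define $t$ by $\mathbb E[z^2;|z|>t]=\lambda/16$. The usual Gaussian tail estimates give

$$t^2\sim2\ell,\qquad \varphi(t)\asymp\lambda/\sqrt\ell,\qquad \varphi(t)\le\lambda/(32t).$$

By Hölder's inequality,

$$\mathbb E[1+z^2;\mathcal A^c]\le C\lambda^{5/4}\le\min\{\lambda/16,\ \varphi(t)/2\}. \tag{6}$$

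**Step 1: $p_j(h|0)\ge\pi_j(h)/8$ on $A_j$.** Let $\nu_h$ be the law of $z$ given $y^{(j)}=h$. These laws are stochastically ordered, so the Wasserstein-1 distance between two of them is the difference of their means. Their mixture is $\mathcal N(0,1)$. For $h\in A_j$, the distance from $\nu_h$ to $\mathcal N(0,1)$ is thus at most $\eta+\sqrt\Lambda\le2\eta$. Since $\mathbb E\min(1,z_+)>0.31$, the law $\nu_h$ gives mass at least $1/4$ to each half-line.

Stochastic monotonicity gives

$$\mathbb P(m_j>\eta\,|\,z=0)\le\mathbb P(m_j>\eta\,|\,z>0)\le2\,\mathbb P(m_j>\eta),$$

and similarly for $m_j<-\eta$. Hence $\mathbb P(\mathcal A|z=0)\ge1-2\Lambda/\eta^2\ge1/2$. In particular some $h_0\in A_j$ has $p_j(h_0|0)\ge\pi_j(h_0)/2$.

For $h\in A_j$, the ratio $k=d\nu_h/d\nu_{h_0}$ is monotone. It is therefore at most $k(0)$ on one of the two half-lines, which forces $k(0)\ge1/4$. Thus $p_j(h|0)/\pi_j(h)=k(0)p_j(h_0|0)/\pi_j(h_0)\ge1/8$.

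**Step 2: a marginal divergence bound.** Let $Q_{j,z}$ be $p_j(\cdot|z)$ conditioned on $A_j$. Fix $0<s\le t$. The function $T=dQ_{j,s}/dQ_{j,0}-1$ is nondecreasing on $A_j$. Put

$$\chi_j^2(s)=\int T^2\,dQ_{j,0}=\int T\,dQ_{j,s}.$$

The map $z\mapsto\int T\,dQ_{j,z}$ is nondecreasing and vanishes at 0. Using (6), we obtain

$$\mathbb E[zT;\,y^{(j)}\in A_j]\ge\chi_j^2(s)\,\mathbb E[z;\,z>s,\ y^{(j)}\in A_j]\ge\chi_j^2(s)\varphi(s)/2.$$

The left side equals $\mathbb E[m_jT;\,y^{(j)}\in A_j]$. By Step 1 and the Cauchy–Schwarz inequality, it is at most $(8\Gamma^{(j)}\chi_j^2(s))^{1/2}$. The argument for negative $s$ is symmetric. Hence

$$\chi_j^2(s)\le32\,\Gamma^{(j)}/\varphi(s)^2,\qquad |s|\le t.$$

The law of $\mathbf y$ given $z$ and $\mathcal A$ is $Q_z=\bigotimes_jQ_{j,z}$. With $a=32\Lambda/q$, the inequality of arithmetic and geometric means yields

$$1+\chi^2(Q_z\|Q_0)=\prod_j(1+\chi_j^2(z))\le\big(1+a/\varphi(z)^2\big)^q,\qquad |z|\le t. \tag{7}$$

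**Step 3: the joint eigenvalue.** Apply the monotonicity argument of Step 1 to $M_+^2$ and $M_-^2$. It gives $\mathbb E(M^2|z=0)\le2\Gamma$, so $\int M^2dQ_0\le4\Gamma$. Now write

$$\begin{aligned}\Gamma=\mathbb E(zM)={}&\mathbb E[zM;\{|z|>t\}\cup\mathcal A^c]+\mathbb E[z;|z|\le t,\mathcal A]\int M\,dQ_0\\&+\int_{-t}^tz\varphi(z)\,\mathbb P(\mathcal A|z)\int M\,d(Q_z-Q_0)\,dz.\end{aligned}$$

By (6), the first term is at most $\sqrt{\Gamma\lambda/8}$. Since $\mathbb E[z;|z|\le t]=0$, the second is at most $\lambda\sqrt\Gamma/8$. In the third, the inner integral is bounded in absolute value by $2(\Gamma\chi^2(Q_z\|Q_0))^{1/2}$.

Divide by $\sqrt\Gamma$, use $\Gamma\ge\lambda$ and (7), and substitute $u=\varphi(z)$. With $u_0=\varphi(t)$, we get

$$\frac{\sqrt\lambda}2\le4\int_{u_0}^{\varphi(0)}\big[(1+a/u^2)^q-1\big]^{1/2}du.$$

For $u\ge u_0$, the binomial formula gives $(1+a/u^2)^q-1\le qa/u^2+(u_0/u)^4(1+a/u_0^2)^q$. Consequently,

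$$\frac{\sqrt\lambda}2\le2t^2\sqrt{32\Lambda}+4u_0(1+a/u_0^2)^{q/2}.$$

The first term on the right is $O(\ell\lambda^{3/4})$, hence at most $\sqrt\lambda/4$. Thus

$$(1+a/u_0^2)^q\ge\frac{\lambda}{256u_0^2}\ge\frac{4t^2}\lambda\ge\frac\ell\lambda.$$

Solving for $a$ gives $\Lambda\ge qu_0^2[(\ell/\lambda)^{1/q}-1]/32\ge c\Psi_q(\lambda)$. $\square$

### A.4 Proof of Theorem 3

**An energy identity.** After smoothing, the law $\mu$ of $z$ given one or all of the labels has density $e^{-W}$. Here $W=|z|^2/2+U$, and $U$ is convex with bounded Hessian. Let $m$ be the mean of $\mu$. For a vector field $u$, put $\mathcal Du=u'\nabla W-\operatorname{div}u$. If $u$ is smooth and compactly supported, with symmetric Jacobian $\nabla u$, integration by parts gives

$$\mathbb E_\mu[v'(z-m)\,\mathcal Du]=\mathbb E_\mu v'u,\qquad \mathbb E_\mu(\mathcal Du)^2=\mathbb E_\mu\big[|u|^2+\|\nabla u\|_F^2+u'\nabla^2U\,u\big]. \tag{8}$$

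Define $e(u)=|v-u|^2+\|\nabla u\|_F^2+u'\nabla^2U\,u$, for a unit vector $v$. Then (8) implies

$$\mathbb E_\mu e(u)=1-\mathbb V_\mu(v'z)+\mathbb E_\mu\big(\mathcal Du-v'(z-m)\big)^2. \tag{9}$$

These identities extend to limits in the Sobolev space $H^1(\mu)$. For $K=1$ they hold for all $u\in H^1(\mu)$.

The functions $\mathcal D\nabla\psi$, with $\psi$ smooth and compactly supported, are dense among the centered functions of $L^2(\mu)$ (Cordero-Erausquin, Fradelizi and Maurey, 2004). Approximate $v'(z-m)$ in this way. By (8), the gradients converge in $H^1(\mu)$ to a field $u$ such that

$$\mathcal Du=v'(z-m),\qquad \mathbb E_\mu e(u)=1-\mathbb V_\mu(v'z). \tag{10}$$

In particular $\mathbb V_\mu(z)\preceq\mathbf I_K$.

**Proof of (i).** Take $v=1$. Let $u_j$, $U_j$ and $e_j=e(u_j)$ be the objects in (10) for the law of $z$ given $y^{(j)}$. They depend only on $(z,y^{(j)})$, and $\mathbb Ee_j=\Gamma^{(j)}$. In dimension one, the solution of (10) is

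$$u(z)=e^{W(z)}\int_z^\infty(s-m)e^{-W(s)}ds,$$

so $u_j\ge0$.

For the law of $z$ given $\mathbf y$, we have $U=\sum_jU_j$ up to a constant. This law has a bounded density with respect to the law of $z$ given $y^{(j)}$, so $u=\min_ju_j$ is admissible in (9). Almost everywhere,

$$(1-u)^2\le\sum_j(1-u_j)^2,\qquad (\partial_zu)^2\le\sum_j(\partial_zu_j)^2,\qquad u^2\,\partial_z^2U\le\sum_ju_j^2\,\partial_z^2U_j.$$

Thus $1-\mathbb V(z|\mathbf y)\le\sum_j\mathbb E(e_j|\mathbf y)$. Taking expectations proves (i).

**Proof of (ii).** Let $z_\perp=z-(v'z)v$. Given $z_\perp$, we have a single index model satisfying (LCL). By Jensen's inequality and (i),

$$v'\Gamma v\le\mathbb E\big[\mathbb E(v'z|\mathbf y,z_\perp)^2\big]\le\sum_j\mathbb E\big[1-\mathbb V(v'z|y^{(j)},z_\perp)\big]. \tag{11}$$

Fix $j$ and $h$. Let $\mu$ be the law of $z$ given $y^{(j)}=h$, and put $\pi_h=\pi_j(h)$, $\xi=v'(z-m)$ and $\kappa_h=1-\mathbb V_\mu(\xi)$. We claim that

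$$\mathbb E_\mu[1-\mathbb V_\mu(\xi|z_\perp)]\le CK\sqrt{\kappa_h}/\pi_h. \tag{12}$$

This suffices. Indeed, $\sum_h\pi_h\kappa_h=v'\Gamma^{(j)}v$ and $\sum_h1/\pi_h\le H^2$. Therefore $\sum_h\sqrt{\kappa_h}\le H(v'\Gamma^{(j)}v)^{1/2}$, and (3) follows from (11).

To prove (12), take $u$ from (10), and set $\zeta=v-u$ and $S=\mathcal D\zeta=v'\nabla W-\xi$. Then

$$\mathbb E_\mu\big[|\zeta|^2+\|\nabla\zeta\|_F^2\big]\le\kappa_h. \tag{13}$$

Integration by parts on lines parallel to $v$ gives $\mathbb E_\mu(v'\nabla W|z_\perp)=0$ and $\mathbb E_\mu(\xi\,v'\nabla W|z_\perp)=1$. Hence

$$1-\mathbb V_\mu(\xi|z_\perp)=\mathbb E_\mu(\xi S|z_\perp)+\mathbb E_\mu(S|z_\perp)^2\le\mathbb E_\mu\big((1+|\xi|)|S|\,\big|\,z_\perp\big).$$

The inequality is immediate if $\mathbb E_\mu(|S|\,|z_\perp)\le1$. Otherwise it holds because the left side is at most 1. Put $f=(1+|\xi|)|\zeta|$. Since $|S|\le|\zeta||\nabla W|+\sqrt K\|\nabla\zeta\|_F$, we obtain

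$$\mathbb E_\mu[1-\mathbb V_\mu(\xi|z_\perp)]\le\mathbb E_\mu(f|\nabla W|)+2\sqrt{K\kappa_h}. \tag{14}$$

Every one-dimensional marginal of $\mu$ has density at most $\varphi(0)/\pi_h$, so $\mathbb V_\mu(z)\succeq c\pi_h^2\mathbf I_K$. An isotropic log-concave density on $\mathbb R^K$ is at least $e^{-CK}$ times its maximum on a centered ball of universal radius (Lovász and Vempala, 2007, Theorem 5.14). Thus $W\le\inf W+CK$ on the ball of center $m$ and radius $c\pi_h$. The tangent plane of $W$ at $z$ lies below $W$ on this ball, whence

$$c\pi_h|\nabla W(z)|\le(z-m)'\nabla W(z)+CK.$$

Multiply by $f$ and integrate by parts. This is legitimate because $\zeta\in H^1(\mu)$, $\nabla W$ grows at most linearly and $\mu$ has all moments. We get

$$c\pi_h\,\mathbb E_\mu(f|\nabla W|)\le CK\,\mathbb E_\mu f+\mathbb E_\mu(|\nabla f|\,|z-m|).$$

Now $|\nabla f|\le|\zeta|+(1+|\xi|)\|\nabla\zeta\|_F$. Log-concavity and $\mathbb V_\mu(z)\preceq\mathbf I_K$ give $\mathbb E_\mu\xi^4\le C$ and $\mathbb E_\mu|z-m|^4\le CK^2$. By (13) and the Cauchy–Schwarz inequality, the right side is at most $CK\sqrt{\kappa_h}$. With (14), this proves (12). $\square$

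### A.5 Proofs for the extremal models

Suppose that the components are conditionally i.i.d. Let $J_d^{(1)}$ be the matrix (2) for a single component. Then

$$J_d\preceq qJ_d^{(1)}. \tag{15}$$

Indeed, averaging $f$ over permutations of the components preserves the numerator in (2) and does not increase the denominator. So we may take $f=\sum_jF(z,y^{(j)})$. Its numerator is $q^2$ times that of $F$, while

$$\mathbb Ef^2=q\,\mathbb EF^2+q(q-1)\,\mathbb E[\mathbb E(F|z)^2]\ge q\,\mathbb EF^2.$$

**Proposition 1.** In the binary version, $\mathbb E(zy^{(j)})=(1-\delta)\varphi(t)$ and $1-\delta=(1-1/H)/(1-\alpha)$. This gives $\Gamma^{(j)}$.

Let $E$ be the event that all components equal 1. Since $\delta^q\le\alpha$, we have $\mathbb P(E)\le2\alpha$. Also $\mathbb P(E^c)=(1-\delta^q)(1-\alpha)$ and $\mathbb E[z;E]=(1-\delta^q)\varphi(t)$. Hence

$$\Gamma\ge\frac{\mathbb E[z;E]^2}{\mathbb P(E)\mathbb P(E^c)}\ge\frac{\varphi(t)^2}{2\alpha}.$$

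By (15), $V_1\ge(1-\Gamma^{(1)})/(q\Gamma^{(1)})$. As $\Gamma^{(1)}\le\Gamma$ and $(1-\alpha)^2\ge1/2$,

$$\frac{V_1}V\ge\frac{\Gamma}{q\Gamma^{(1)}}\ge\frac{H^{q-1}}{4q}.$$

A binary response has $\Gamma^{(1)}\le2/\pi$, so the bound on $V_d$ follows for $d=1$.

For $d\ge2$, let $F_1$ be $F(\cdot,h)$ at the label 1, and let $F_0$ be its average over the other labels. Both are polynomials of degree at most $d-1$. We have

$$\mathbb E[zF-\partial_zF]=(1-\delta)\varphi(t)(F_1(t)-F_0(t)),$$

$$\mathbb EF^2\ge\delta\,\mathbb E[F_1^2;z\le0]+(1-\delta)\,\mathbb E[F_0^2;z\le0].$$

By equivalence of norms, such a polynomial $P$ satisfies $P(t)^2\le C_d(1+t)^{2d-2}\mathbb E[P^2;z\le0]$. The Cauchy–Schwarz inequality then gives $J_d^{(1)}\le C_d(1+t)^{2d-2}\varphi(t)^2/\delta$. Since $\delta\ge1/(2H)$ for $H\ge2$, (15) concludes. $\square$

**Upper bound in Theorem 2.** Choose $t$ large such that $\varphi(t)^2/(2\alpha)=\lambda$, where $\alpha=\mathbb P(z>t)$. Use the binary model (4) with $H=\alpha^{-1/q}$. As $\lambda\to0$, we have $\alpha\sim\lambda/\ell$ and $\varphi(t)^2\sim2\lambda^2/\ell$. Thus $\Gamma\ge\lambda$ and

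$$\sum_j\Gamma^{(j)}\le C\frac{q\lambda^2}\ell\big[(2\ell/\lambda)^{1/q}-1\big]\le3C\,\Psi_q(\lambda).$$

The last step uses $(2x)^{1/q}-1\le3(x^{1/q}-1)$ for $x\ge2$. $\square$

**Proposition 2.** Changing the sign of a coordinate of $z$ only relabels the slices, so $\Gamma$ is diagonal. A single component gives $\Gamma_{11}\ge(2/\pi)\cos^2\theta$ and $\Gamma_{kk}\ge2/\pi$ for $k\ge3$. The variable

$$T=(\mathrm{sign}\,a_+-\mathrm{sign}\,a_-)\,\mathbb I[\varepsilon^{(1)}\ne\varepsilon^{(2)}]$$

is a function of $\mathbf y$, with $\mathbb E(z_2T)=\sqrt{2/\pi}\sin\theta$ and $\mathbb ET^2=4\theta/\pi$. Hence $\Gamma_{22}\ge\sin^2\theta/(2\theta)$ and $V\le C_K/\theta$.

For the lower bound we may assume $d\ge2$. Integration by parts expresses $\mathbb E[z_2F-\partial_{z_2}F]$ as a sum over the slices. Each term is $\pm\frac12\sin\theta$ times the Gaussian surface integral of $F(\cdot,h)$ over the face of the slice's cone that lies in $\{a_\pm=0\}$. Each cone, with this face, is an orthogonal image of one that does not depend on $\theta$. By equivalence of norms on polynomials, the sum is at most $C_{d,K}\,\theta\,(\mathbb EF^2)^{1/2}$ in absolute value. By (15), $(J_d)_{22}\le C_{d,K}\,q\theta^2$. Finally $V_d\ge1/(J_d)_{22}$. $\square$

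### A.6 Proof of Corollary 1

Since $V_d\le V_1$, the upper bounds are needed only for $d=1$. Put $\lambda=1/(1+s)$. For $K=1$, the condition $V\le s$ means $\Gamma\ge\lambda$, and $V_1\le1/\Gamma_A\le q/\sum_j\Gamma^{(j)}$.

(i) For fixed $q$, $\Psi_q(\lambda)\asymp\lambda^{2-1/q}\ell^{1/q-1}$, so Theorem 2 gives the upper bound. For large $s$, the model chosen in A.5 has $H\ge2$, $qH\varphi(t)^2\asymp\Psi_q(\lambda)$ and $t^2\asymp\ell$. Proposition 1 gives the lower bounds.

(ii) Theorem 3(i) gives $V_1\le q(1+s)$. Conversely, let $y^{(1)}$ equal $\mathrm{sign}\,z$ with probability $\pi\lambda/2$ and 0 otherwise, and let the other components be constant. Then (LCL) holds and $\Gamma=\lambda$. For $d\ge2$, the numerator in (2) is at most $C\lambda^2(f(0,1)-f(0,-1))^2$. By equivalence of norms, the denominator is at least $c_d\lambda(f(0,1)^2+f(0,-1)^2)$. Thus $V_1\ge V_d\ge c_d/\lambda$.

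(iii) Let $v_1,\dots,v_K$ be orthonormal eigenvectors of $\Gamma_A$. From (3) and $\Gamma^{(j)}\preceq\Gamma_A$,

$$V_1\le\sum_k\frac1{v_k'\Gamma_Av_k}\le(CKHq)^2\sum_k\frac1{(v_k'\Gamma v_k)^2}\le(CKHq)^2(V+K)^2.$$

The last step uses $1/(v'\Gamma v)\le v'\Gamma^{-1}v$ for unit $v$. Proposition 2 with $\theta=C_K/s$ gives the lower bound. $\square$
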